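# Monge maps beyond the twist condition: a sharp criterion and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min neural solvers for the Monge problem accept general costs, but the guarantees of Fan et al. (2021) for the computed map either need a twisted cost or assume that this map has the right pushforward. We determine how far the twist condition can be dropped for costs $\ell(d(x,y))$ whose increasing $C^2$ profile is strictly convex up to some radius and strictly concave beyond it. The marginals have full support on a convex body, or on a closed $n$-manifold with $\mathrm{Ric}\ge n-1$, and their log-densities have a prescribed concave modulus. One explicit one-dimensional condition is necessary and sufficient for every problem in such a class to have a Monge map. If it fails, there are smooth marginals for which every exact max-min solution has the wrong pushforward. If it holds strictly, the duality gaps bound the $L^1$ error of the map. The main tool is a sharp lower bound on the dual slack. It also gives the best possible bound on the displacement of Monge maps, which is dimension-free on convex bodies.

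## 1 Introduction

Optimal transport (OT) is now used in machine learning with costs tailored to the data. Given probability densities $\rho_a,\rho_b$ on a compact space $X$, the **Monge problem** is

$$\min_{T:X\to X,\ T_\sharp\rho_a=\rho_b}\int_X c(x,T(x))\rho_a(x)\,dx,\tag{1}$$

and a minimizer $T_*$ is called a **Monge map**. Fan et al. (2021) estimate $T_*$ by solving $\sup_f\inf_T\mathcal L(T,f)$, where

$$\mathcal L(T,f)=\int_X[c(x,T(x))-f(T(x))]\rho_a\,dx+\int_X f\rho_b\,dy .$$

Their existence statement (Theorem 1 there) and their error estimate (Theorem 4) require the *twist condition*, that $\partial_xc(x,\cdot)$ be injective. Their consistency result for the map (Theorem 2) assumes that the solution already pushes $\rho_a$ to $\rho_b$. Yet two of their three main experiments use the cosine cost, which is not twisted. Neither are saturating costs such as $1-e^{-|x-y|^2}$. For these costs, any guarantee must depend on the marginals.

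In this work we find the exact dependence for convex-concave functions of the distance, under Assumptions 1–3 below. **Our contribution** has four parts. 1) We compare the dual slack with that of a one-dimensional model, without assuming smooth potentials or the Ma–Trudinger–Wang condition. 2) We deduce a criterion for the existence of Monge maps, and construct smooth counterexamples whenever it fails. 3) Under the strict form of the criterion, we prove an error estimate via duality gaps for every continuous $f$. 4) We obtain optimal displacement bounds.

The last point appears to be new even for the quadratic cost. If two densities on the same convex body $X\subset\mathbb R^n$ each satisfy $\sup\rho\le\kappa\inf\rho$, their Brenier map obeys

$$|T_*(x)-x|\le\frac{\kappa-1}{\kappa+1}\operatorname{diam}X\quad\text{a.e.},$$

and the constant is optimal in every dimension.

## 2 A brief background and the setting

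Throughout, $n\ge2$, $d$ is the distance on $X$, and densities and null sets refer to volume.

**Assumption 1 (on the space).** $X$ belongs to one of two classes.

- **(E)** Convex bodies in $\mathbb R^n$ of diameter at most $\Delta$.
- **(S)** Closed connected Riemannian $n$-manifolds with $\mathrm{Ric}\ge n-1$. Here we set $\Delta=\pi$, so $\operatorname{diam}X\le\Delta$ by Myers' theorem.

**Assumption 2 (on the cost).** $c(x,y)=\ell(d(x,y))$, where $\ell\in C^2[0,\Delta]$, $\ell(0)=\ell'(0)=0$ and $\ell'\ge0$. There is $R\in(0,\Delta]$ such that $\ell''>0$ on $[0,R)$ and $\ell''<0$ on $(R,\Delta)$.

The case $R=\Delta$ covers convex profiles such as $r^2/2$.

**Assumption 3 (on the marginals).** The modulus $\omega:[0,\Delta]\to[0,\infty)$ is continuous, concave, nondecreasing and not identically zero. The probability densities $\rho_a,\rho_b$ are positive Borel functions on $X$, and

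$$\frac{\rho_a(x)\,\rho_b(y)}{\rho_a(x')\,\rho_b(y')}\le e^{2\omega(s)}\qquad\text{whenever } d(x,x')\le s,\ d(y,y')\le s .$$

This holds if both log-densities have modulus $\omega$. We allow $\omega(0)>0$. For example, $\omega\equiv\log\kappa$ covers all densities with $\sup\rho\le\kappa\inf\rho$, continuous or not.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there are Lipschitz potentials $\varphi,\psi$ whose **slack**

$$G(x,y)=\varphi(x)+\psi(y)+c(x,y)$$

is nonnegative and vanishes on the support of every optimal plan. In our setting $G$ is unique (Appendix A). For Borel $T:X\to X$ and $f\in C(X)$, the **duality gaps** of Fan et al. are

$$\mathcal E_1=\mathcal L(T,f)-\inf_{\tilde T}\mathcal L(\tilde T,f),\qquad \mathcal E_2=\sup_{\tilde f}\inf_{\tilde T}\mathcal L(\tilde T,\tilde f)-\inf_{\tilde T}\mathcal L(\tilde T,f).$$

The exact max-min solutions are the pairs with $\mathcal E_1=\mathcal E_2=0$.

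## 3 Proposed criterion

The model is the interval $[0,\Delta]$, with weight $h=1$ in case (E) and $h=\sin^{n-1}$ in case (S). Put $V(\theta)=\int_0^\theta h\big/\int_0^\Delta h$. Let $S$ solve

$$h(S(\theta))\,S'(\theta)=e^{\omega(\Delta-\theta-S(\theta))}\,h(\theta),\qquad S(0)=0,\tag{2}$$

up to the point $\theta_0$ where $\theta_0+S(\theta_0)=\Delta$. Lemma 1 shows that this is well defined. Set

$$D=\Delta-2\theta_0,\qquad \tau(r)=r\ \ (0\le r\le D),\qquad \tau(\Delta-2\theta)=S(\theta)-\theta\ \ (0\le\theta\le\theta_0).$$

Neither $D$ nor $\tau$ depends on the cost. The cost enters through

$$k(r)=\int_0^r\ell'(\tau(s))\,ds,\qquad g=\ell-k .$$

Note that $g=0$ on $[0,D]$. The criterion is

$$D\le R\qquad\text{and}\qquad g\ge0\ \text{ on }[D,\Delta].\tag{C}$$

**Theorem 1 (Comparison).** *Suppose Assumptions 1–3 and (C) hold. Then the Monge map $T_*$ exists, is unique up to null sets, and induces an optimal plan. Moreover,*

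$$d(x,T_*(x))\le D\ \text{ for a.e. }x,\qquad G(x,y)\ge g(d(x,y))\ \text{ for all }x,y .$$

*Sketch of proof.* Suppose $G-g(d)$ is smallest at a pair $(z,w)$ with $r=d(z,w)>D$. Then $z$ is matched with the point at distance $\tau(r)$ along the geodesic towards $w$, and $w$ is matched symmetrically. Minimality bounds the product of the two Jacobians from below. The curvature assumption makes this bound at least the model value $e^{2\omega(r-\tau(r))}$. Conservation of mass gives the opposite inequality, which becomes strict after an approximation. The full proof is in Appendix B.

**Theorem 2 (Sharpness).** *Fix one of the two classes, together with $n$, $\Delta$, $\ell$ and $\omega$ as in Assumptions 1–3.*

*(a) If (C) fails, there are a space $X$ in the class and $C^\infty$ densities satisfying Assumption 3 for which no Monge map exists. Pairs $(T,f)$ with $\mathcal E_1=\mathcal E_2=0$ exist, and all of them have $T_\sharp\rho_a\ne\rho_b$.*

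*(b) If (C) holds, the conclusion of Theorem 1 becomes false when $D$ is replaced by a smaller number, or $g$ by a continuous function that exceeds it somewhere.*

The examples are thin cylinders in case (E) and the round sphere in case (S). They are constructed in Appendix C.

**Comparison with the twist condition.** The cost is twisted on pairs at distance at most $R$. The first half of (C) lets all mass reach the target within this range. The second half says that no long jump is cheaper than a chain of short moves. Section 6.2 shows that the second half can be far more restrictive than the first.

## 4 Error estimation without twist

**Theorem 3 (Posterior error estimate).** *Suppose Assumptions 1–3 hold, $D<R$, and $g>0$ on $(D,\Delta]$. There is $C=C(X,\ell,\omega)$ such that, for all Borel $T:X\to X$ and all $f\in C(X)$,*

$$\int_X d(T(x),T_*(x))\,\rho_a(x)\,dx\le C\sqrt{\mathcal E_1+\mathcal E_2}.$$

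*In particular, every exact max-min solution has $T=T_*$ a.e.*

*Sketch of proof.* The gaps control $\partial_xc(x,T(x))$. This leaves a near candidate and a far candidate for $T(x)$. The inequality $G\ge g(d)$ charges a definite price for the far one. The full proof is in Appendix D.

**Remark 1.** Theorem 4 of Fan et al. bounds a weighted $L^2$ error. It requires a twisted cost with $\partial_{yy}c$ independent of $x$, and a smooth nondegenerate $c$-concave $f$. Theorem 3 uses a weaker norm and restricts the marginals, but needs none of these hypotheses.

**Remark 2.** By Theorem 2, no such estimate can hold throughout the class when (C) fails. Section 6.3 shows that (C) alone is not enough either.

## 5 Related work

Gangbo and McCann (2000) discovered that quadratic transport between strictly convex hypersurfaces can split mass between two images. Kitagawa and Warren (2012) excluded this on the round sphere under smallness conditions on the data. Jeong and Kitagawa (2023) did so on $C^1$ convex boundaries, for marginals close in Wasserstein distance. These are the closest existence results. They give sufficient conditions for the ambient quadratic cost, and also regularity, which we do not study. Theorems 1 and 2 give a necessary and sufficient condition for a whole family of costs and spaces. Lemma 4 extends the Gangbo–McCann splitting mechanism to this family.

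Bouchitté, Jimenez and Rajesh (2007) and Ambrosio, Glaudo and Trevisan (2019) bound the displacement of an optimal map by a power of the transport cost. The power deteriorates with the dimension. García Trillos and Slepčev (2015) obtain a bound linear in $\|\rho_a-\rho_b\|_\infty$, with a domain-dependent constant, for a map that need not solve (1). Delanoë and Loeper (2006) keep optimal maps on the round sphere away from the cut locus. Gozlan and Sylvestre (2025) prove dimension-free growth estimates for perturbations of strongly log-concave measures. We know of no earlier sharp displacement bound in class (E) or (S).

Error bounds via duality gaps appear in Makkuva et al. (2020) and, under strong $c$-concavity, in Gallouët, Mérigot and Thibert (2022). Choi et al. (2025) study spurious max-min solutions for the quadratic cost, where they come from singular marginals. Lemma 6 is a variant of known estimates for convex functions; see Cazelles, Pauwels and Portales (2026, Theorem 4.4).

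The proof of Theorem 1 borrows three ideas. Two-point comparison with a one-dimensional model follows Andrews and Clutterbuck (2013). The Jacobi field estimates are in the spirit of Cordero-Erausquin, McCann and Schmuckenschläger (2001). The linear perturbation in Lemma 3 comes from Jensen (1988). Two-point principles have also been used for second-derivative bounds in Monge–Ampère equations; see Gwóźdź (2026) and the block-matrix method of Hung, Liu and Trudinger discussed there.

## 6 Examples

### 6.1 Convex costs

If $R=\Delta$, then (C) holds strictly, because $\tau(r)<r$ for $r>D$. In case (E), the variable $u=\Delta-\theta-S$ satisfies $du/d\theta=-(1+e^{\omega(u)})$. Hence

$$D=\int_0^\Delta\tanh\frac{\omega(u)}2\,du,$$

independently of $n$. For $\omega\equiv\log\kappa$ this is the bound in the introduction.

In case (S) with $\omega\equiv\log\kappa$, equation (2) reads $V(S)=\kappa V(\theta)$, so

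$$D=\pi-2V^{-1}\Big(\frac1{1+\kappa}\Big).$$

This is the Lévy–Gromov bound for the distance between two sets of volume fraction $1/(1+\kappa)$. By Theorem 1, the Monge map obeys it pointwise.

Up to a constant, every continuous convex nondecreasing profile is a uniform limit of profiles with $R=\Delta$. So for any such cost, including the distance itself, some optimal plan is supported in $\{d\le D\}$.

### 6.2 A saturating cost

Take case (E) with $\ell(r)=1-e^{-r^2/2\sigma^2}$, so that $R=\sigma$ for small $\sigma$. Let $\omega\equiv\log\kappa$ with $\kappa=1+\mu\sigma^2/\Delta^2$, and let $\sigma\to0$ with $\mu>0$ fixed. Then $\tau(r)=(\kappa-1)(\Delta-r)/2$ for $r\ge D$, and

$$D\sim\frac{\mu\sigma^2}{2\Delta},\qquad k(r)\le\frac{\mu r}{2\Delta},\qquad k(\Delta)=\frac{\Delta\,\ell(D)}{D}\to\frac\mu4 .$$

If $\mu>4$, then $g(\Delta)<0$ for small $\sigma$. If $\mu<4$, then $g>0$ on $(D,\Delta]$ for small $\sigma$. Indeed, $g'>0$ on $(D,\sigma]$. On $[\sigma,\sqrt{\sigma\Delta}]$ we have $\ell\ge1-e^{-1/2}$ and $k\to0$. Beyond that, $\ell\to1$ uniformly.

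The critical density ratio is therefore $1+(4+o(1))\sigma^2/\Delta^2$ in every dimension. Monge maps disappear while $D$ is still much smaller than $R$.

### 6.3 The cosine cost

Take case (S) with $\ell=1-\cos$, so that $R=\pi/2$. On the round sphere this is, up to a constant, the cost used by Fan et al. For $\omega\equiv\log\kappa$, the inequality $D\le R$ means

$$\kappa\le\kappa_n:=\frac{V(3\pi/4)}{V(\pi/4)},\qquad\text{for instance }\kappa_2=3+2\sqrt2 .$$

Suppose this holds. For $\theta\le\pi/4$, the ratio $V(3\theta)/V(\theta)$ is the $dV$-average over $[0,\theta]$ of the strictly decreasing function $3(1+2\cos2s)^{n-1}$. Hence $S(\theta)<3\theta$ for $0<\theta<\pi/4$. It follows that $\tau(r)<\min(r,\pi-r)$, and so $g'>0$, on $(D,\pi)$. Thus (C) holds exactly when $\kappa\le\kappa_n$, and Theorem 3 applies when $\kappa<\kappa_n$.

Now take $\omega(u)=\log3+(n-1)\log(1+2\sin\frac u2)$. Then $S(\theta)=3\theta$, $D=R$ and $g\equiv0$, so (C) holds. Consider the model marginals on the sphere from Appendix C. By (11), $G$ vanishes between each point of colatitude less than $\pi/4$ and its mirror image in the equator. Let $T$ be this reflection on that cap, let $T=T_*$ elsewhere, and let $f=-\psi$. Both gaps vanish, although $T\ne T_*$ on a set of positive measure.

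## 7 Conclusion and limitation

Under Assumptions 1–3, a one-dimensional problem decides whether Monge maps exist throughout a class of transport problems. It also gives the optimal bounds on displacement and slack. When its criterion holds strictly, the max-min method is consistent and its duality gaps control the error.

**Limitation.** The marginals must have the same support and be bounded below on it. The results therefore cover the cosine cost of Fan et al. on the sphere, but not their datasets. The criterion is necessary for a class, and individual pairs outside it may still have Monge maps. The constant in Theorem 3 is not explicit.

## Appendix A. Background on the potentials and the model

In case (E), we write $\exp_xv=x+v$, there is no cut locus, and $\ell$ is extended to a $C^2$ function on $[0,\infty)$. In case (S), every point is interior. In both cases $c$ is $C^2$ off the cut locus, including on the diagonal.

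Call $v\in T_xX$ *minimizing* if $\exp_xv\in X$ and $d(x,\exp_xv)=|v|$. Put $p(v)=\ell'(|v|)v/|v|$ and $p(0)=0$. The distance is uniformly semiconcave away from the diagonal, and $\ell$ is $C^2$ and nondecreasing. So, uniformly over minimizing $v$ and small $a$,

$$c(\exp_xa,\exp_xv)\le\ell(|v|)-\langle p(v),a\rangle+C|a|^2.\tag{3}$$

The marginals have full support, so $\min_xG(x,y)=\min_yG(x,y)=0$. By (3), $\varphi$ and $\psi$ are therefore semiconvex. By Alexandrov's theorem they have second-order Taylor expansions a.e. If $\varphi$ is differentiable at an interior point $x$, $v$ is minimizing and $G(x,\exp_xv)=0$, then (3) gives $\nabla\varphi(x)=p(v)$. We use three facts.

- **(F1)** $G$ is unique, since one optimal plan determines $\nabla\varphi$ a.e.
- **(F2)** An optimal plan supported in $\{d\le R\}$ is induced by $x\mapsto\exp_xp^{-1}(\nabla\varphi(x))$, since $p$ is injective on $\{|v|\le R\}$.
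- **(F3)** If $N$ is null, then for a.e. $y$ the function $G(\cdot,y)$ has a zero outside $N$. The same holds with the variables exchanged. Indeed, an optimal plan is concentrated on a $\sigma$-compact subset of $\{G=0\}\setminus(N\times X)$, whose projection has full measure.

Write $\operatorname{sn}s=s$ in case (E) and $\operatorname{sn}s=\sin s$ in case (S). Put $m=n-1$.

**Lemma 1.** *Equation (2) has a unique solution, and $0<D<\Delta$. On $[D,\Delta]$ the function $\tau$ decreases strictly from $D$ to $0$. On $(D,\Delta)$ it is $C^1$ and, with $t=\tau(r)$,*

$$(1-2\tau'(r))\Big(\frac{\operatorname{sn}t+\operatorname{sn}(r-t)}{\operatorname{sn}r}\Big)^m=e^{\omega(r-t)}.\tag{4}$$

*Proof.* In the variables $s=V(\theta)$ and $q=V(S)$, equation (2) is

$$dq/ds=\exp\omega\big(\Delta-V^{-1}(s)-V^{-1}(q)\big),\qquad q(0)=0 .$$

The right side is continuous and nonincreasing in $q$, so there is a unique forward solution until $s+q=1$. Since $\omega>0$ on $(0,\Delta]$, we have $dq/ds>1$ before that time. Thus $S$ is strictly increasing, $S(\theta)>\theta$ on $(0,\theta_0]$, and $0<\theta_0<\Delta/2$.

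Put $r=\Delta-2\theta$, $t=S-\theta$ and $u=r-t=\Delta-\theta-S$. Then $S'=1-2\tau'(r)$. The fraction in (4) equals $1$ in case (E) and $\sin S/\sin\theta$ in case (S). This proves (4).

It remains to show that $t$ increases strictly with $\theta$. In case (E) this is clear. In case (S),

$$\log S'=\omega(u)-m\chi(u,t),\qquad \chi(u,t)=2\operatorname{artanh}\big(\tan\tfrac u2\tan\tfrac t2\big).$$

For $t>0$, the function $\chi$ is strictly convex in $u$, vanishes at $u=0$, and is nondecreasing in $t$. Suppose $0<\theta_2<\theta_1<\theta_0$, $S'(\theta_2)=1$ and $t_2\ge t_1$. Then $0<u_1<u_2$, and concavity of $\omega$ gives

$$\omega(u_1)\ge\frac{u_1}{u_2}\omega(u_2)=\frac{u_1}{u_2}m\chi(u_2,t_2)>m\chi(u_1,t_2)\ge m\chi(u_1,t_1).$$

Hence $S'(\theta_1)>1$. This rules out $t'(\theta_1)<0$, by taking for $\theta_2$ a maximum point of $t$ on $[0,\theta_1]$. It also rules out an interval on which $t$ is constant. ∎

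## Appendix B. Proof of the comparison theorem

### B.1 A two-point Jacobian inequality

Let $Q=\begin{pmatrix}U&Z\\Z^\top&W\end{pmatrix}$ have square blocks with $U,W\succ0$. Define

$$\Lambda(Q)=\det U\,\det W\,\prod_i(1+\sigma_i)^2,$$

where $\sigma_i$ are the singular values of $U^{-1/2}ZW^{-1/2}$. This quantity is continuous in $Q$. It is multiplicative when $U,W,Z$ share a block-diagonal splitting. For blocks of size $m$, the inequality $\prod(1+\sigma_i)\ge(1+\prod\sigma_i^{1/m})^m$ gives

$$\Lambda(Q)\ge\big[(\det U\det W)^{1/(2m)}+|\det Z|^{1/m}\big]^{2m}.\tag{5}$$

**Lemma 2.** *If $\operatorname{diag}(A,B)\succeq Q$, then $\det A\det B\ge\Lambda(Q)$.*

*Proof.* By a block-diagonal congruence we may assume $U=W=I$ and $Z=\operatorname{diag}(\sigma_i)$. Add $\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\succeq0$ to $\operatorname{diag}(A,B)-Q\succeq0$. This gives

$$\begin{pmatrix}A&-(I+Z)\\-(I+Z)&B\end{pmatrix}\succeq0 .$$

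So $B\succeq(I+Z)A^{-1}(I+Z)$, and we take determinants. ∎

**Lemma 3.** *Let $z,w\in X$, and let $z',w'$ be interior points. Suppose $c$ is $C^2$ with invertible mixed Hessian $c_{xy}$ near $(z,z')$ and near $(w',w)$. Suppose $z$ is the only zero of $G(\cdot,z')$ and $w$ is the only zero of $G(w',\cdot)$. Finally, suppose that for some $Q$ as above,*

$$G(\exp_za,z')+G(w',\exp_wb)\ge\tfrac12Q(a,b)-o(|a|^2+|b|^2)$$

*whenever the two points lie in $X$. Then*

$$\Lambda(Q)\le|\det c_{xy}(z,z')|\,|\det c_{xy}(w',w)|\limsup_{(x,y,x',y')\to(z,w,w',z')}\frac{\rho_a(x)\rho_b(y)}{\rho_a(x')\rho_b(y')}.$$

*Proof.* Use normal coordinates at the four points. Fix $\varepsilon>0$ with $U,W\succ2\varepsilon I$. On a product of small closed balls, intersected with $X\times X$, the function

$$\Phi(a,b)=G(a,z')+G(w',b)-\tfrac12(Q-\varepsilon I)(a,b)$$

has its only minimum at $0$. For small $q=(q_1,q_2)\in\mathbb R^{2n}$, choose a minimizer $(a_q,b_q)$ of $\Phi-\langle q,\cdot\rangle$ on this set. It tends to $0$ with $q$.

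*The minimizers are contact points.* Freezing $b=b_q$ gives

$$G(a,z')-G(a_q,z')\ge\langle\xi_q,a-a_q\rangle+\tfrac\varepsilon2|a-a_q|^2,\qquad\xi_q=q_1+(U-\varepsilon I)a_q+Zb_q .$$

By the inverse function theorem there is $y_q\to z'$ with

$$\partial_xc(a_q,y_q)=\partial_xc(a_q,z')-\xi_q .$$

For small $q$ we have $y_q\in X$. The Hessian of $c(\cdot,y_q)-c(\cdot,z')$ tends to zero uniformly, so on the ball

$$G(a,y_q)-G(a_q,y_q)\ge\tfrac\varepsilon4|a-a_q|^2.\tag{6}$$

Outside the ball, $G(\cdot,y_q)$ is positive for small $q$. Hence $a_q$ is the only zero of $G(\cdot,y_q)$. In the same way we obtain $x_q\to w'$ such that $b_q$ is the only zero of $G(x_q,\cdot)$.

*Some contact points are regular.* Adding (6) for two parameters $q,\tilde q$ cancels the potentials and gives

$$\tfrac\varepsilon2|a_q-a_{\tilde q}|^2\le C|a_q-a_{\tilde q}|\,|y_q-y_{\tilde q}| .$$

So $a_q$, and therefore $\xi_q$, is a Lipschitz function of $y_q$. The same holds on the other side. By the formula for $\xi_q$, the parameter $q$ is then a Lipschitz function of $(y_q,x_q)$. As $q$ runs over any small ball, the points $(y_q,x_q)$ thus cannot lie in a null set.

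By (F3), there are arbitrarily small $q$ for which $a_q$ and $b_q$ are interior points where $\varphi$ and $\psi$, respectively, have second-order expansions. Let $A_q$ be the Hessian of $G(\cdot,y_q)$ at $a_q$, and $B_q$ that of $G(x_q,\cdot)$ at $b_q$. For small such $q$, minimality gives $\operatorname{diag}(A_q,B_q)\succeq Q-2\varepsilon I$. By Lemma 2,

$$\det A_q\det B_q\ge\Lambda(Q-2\varepsilon I).$$

*Conservation of mass.* Fix such a $q$. We have

$$G(a_q+a,y_q+e)-G(a_q,y_q+e)=\tfrac12\langle A_qa,a\rangle+\langle a,c_{xy}e\rangle+o(|a|^2+|e|^2).$$

As $e\to0$, all minimizers of $G(\cdot,y_q+e)$ tend to $a_q$. Comparison with the point $a=-A_q^{-1}c_{xy}e$ shows that they all equal $a_q-A_q^{-1}c_{xy}e+o(|e|)$.

So the mass that an optimal plan delivers to a shrinking ball around $y_q$ comes from an ellipsoid around $a_q$. In coordinates, the ratio of their volumes tends to $|\det c_{xy}|/\det A_q$. Consequently

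$$\det A_q\le(1+o(1))\,|\det c_{xy}(z,z')|\,\frac{\sup\rho_a}{\inf\rho_b}\qquad(q\to0),$$

where the supremum and infimum are over neighbourhoods shrinking to $z$ and $z'$. The same argument bounds $\det B_q$, with $\rho_b$ near $w$ and $\rho_a$ near $w'$. Multiply the two bounds, let $q\to0$, and then let $\varepsilon\to0$. ∎

### B.2 Jacobi fields

Let $\gamma:[0,r]\to X$ be a unit-speed minimizing geodesic. In a parallel orthonormal frame, write $a=(a_1,a^\perp)$, with $a_1$ along $\gamma'$. Let $J_\alpha$ be the $m\times m$ matrix solution of the normal Jacobi equation with $J_\alpha(\alpha)=0$ and $J_\alpha'(\alpha)=I$.

The Wronskian $J_\alpha^\top J_\beta'-J_\alpha'^\top J_\beta$ is constant, so $J_\alpha(\beta)=-J_\beta(\alpha)^\top$. Hence $j(\alpha,\beta)=|\det J_\alpha(\beta)|$ is symmetric. It is positive for $\alpha\ne\beta$, except possibly when $\{\alpha,\beta\}=\{0,r\}$. Bishop's comparison theorem (Chavel, 2006, Chapter III) states that $j(\alpha,\beta)/\operatorname{sn}^m|\beta-\alpha|$ is nonincreasing as $\beta$ moves away from $\alpha$.

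When $j(0,\beta)>0$, put $H_\beta=-J_\beta'(0)J_\beta(0)^{-1}$. This symmetric matrix is the index form of the Jacobi fields on $[0,\beta]$ that vanish at $\beta$. For $0<\beta<r$,

$$d(\exp_{\gamma(0)}a,\gamma(\beta))=\beta-a_1+\tfrac12\langle H_\beta a^\perp,a^\perp\rangle+o(|a|^2).\tag{7}$$

For $0<t<\beta$, evaluating the Wronskian at $0$ and at $t$ gives $H_t-H_\beta=-J_t(0)^{-\top}J_\beta(t)J_\beta(0)^{-1}$. This matrix is positive semidefinite, by (7) and the triangle inequality, and by continuity if $\beta=r$. Therefore

$$H_t-H_\beta\succ0,\qquad\det(H_t-H_\beta)=\frac{j(t,\beta)}{j(0,t)\,j(0,\beta)}.\tag{8}$$

We write $\tilde H_\beta$ for the corresponding matrices of the reversed geodesic.

### B.3 Proof of Theorem 1

In Steps 1–3 we assume three more things: $\operatorname{diam}X<\Delta$; $X$ is strictly convex in case (E); and Assumption 3 holds with modulus $(1-\delta)\omega$ for some $\delta>0$. The model is still built from $\omega$.

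We claim that

$$F(x,y)=G(x,y)-g(d(x,y))=\varphi(x)+\psi(y)+k(d(x,y))$$

does not attain its minimum at a pair with $d>D$. Suppose it does, at $(z,w)$. Put $r=d(z,w)\in(D,\Delta)$, $t=\tau(r)\in(0,D)$ and $u=r-t>0$. Take a minimizing geodesic $\gamma$ from $z$ to $w$, and set $z'=\gamma(t)$ and $w'=\gamma(r-t)$. These are interior points, and $d(z,w')=d(z',w)=u$.

**Step 1: $z$ is the only zero of $G(\cdot,z')$.** Extend $\tau$ by zero and $k$ by a constant beyond $\Delta$. For $x\in X$ put $s=d(x,z')$. From $F(x,w)\ge F(z,w)$ and $d(x,w)\le s+u$ we get

$$G(x,z')-G(z,z')\ge\ell(s)-\ell(t)-k(d(x,w))+k(r)\ge\int_t^s\big[\ell'(\xi)-\ell'(\tau(\xi+u))\big]d\xi .$$

Recall that $\tau\le D$, and that $\ell'$ increases strictly on $[0,D]$ by (C). There are three ranges.

- For $\xi<t$ we have $\tau(\xi+u)>\xi$. This is clear if $\xi+u\le D$, and otherwise $\tau(\xi+u)>\tau(r)=t$. The integrand is negative.
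- For $t<\xi\le D$ we have $\tau(\xi+u)\le t<\xi$. The integrand is positive.
- For $s>D$, the integral over $[D,s]$ is at least $g(s)\ge0$, because $\tau(\xi+u)\le\tau(\xi)$ there.

So the integral is positive unless $s=t$. If $s=t$, the middle expression is positive unless $d(x,w)=r=d(x,z')+d(z',w)$. This forces $x=z$, since geodesics do not branch. Thus $z$ is the only minimizer of $G(\cdot,z')$, hence its only zero. By symmetry, $w$ is the only zero of $G(w',\cdot)$.

**Step 2: second variation.** Take $\beta=r$ if $j(0,r)>0$, and any $\beta\in(t,r)$ otherwise. To $(a,b)$ we associate a field $Y$ along $\gamma$ with end values $a,b$ and affine tangential part.

If $\beta=r$, the normal part of $Y$ is the Jacobi field with end values $a^\perp,b^\perp$. If $\beta<r$, it is the sum of two Jacobi fields, each extended by zero. One goes from $a^\perp$ to $0$ on $[0,\beta]$, and the other from $0$ to $b^\perp$ on $[r-\beta,r]$.

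The second variation of the length of $s\mapsto\exp_{\gamma(s)}Y(s)$ gives

$$d(\exp_za,\exp_wb)\le r+b_1-a_1+\tfrac12\langle H_\beta a^\perp,a^\perp\rangle+\tfrac12\langle\tilde H_\beta b^\perp,b^\perp\rangle-\langle a^\perp,Kb^\perp\rangle+o(|a|^2+|b|^2)$$

for some matrix $K$. When $\beta=r$, we have $K=J_0(r)^{-1}$. By Step 1 and the minimality of $(z,w)$,

$$G(x,z')+G(w',y)\ge\ell(d(x,z'))+\ell(d(w',y))-2\ell(t)-k(d(x,y))+k(r).$$

Expand the right side using (7), $k'(r)=\ell'(t)$ and $k''(r)=\ell''(t)\tau'(r)$. The linear terms cancel. We obtain the last hypothesis of Lemma 3 with

$$Q(a,b)=\ell''(t)\big[a_1^2+b_1^2-\tau'(r)(a_1-b_1)^2\big]+\ell'(t)\big[\langle Ua^\perp,a^\perp\rangle+\langle Wb^\perp,b^\perp\rangle+2\langle a^\perp,Kb^\perp\rangle\big],$$

where $U=H_t-H_\beta$ and $W=\tilde H_t-\tilde H_\beta$. The diagonal blocks of $Q$ are positive definite, by (8), $\tau'(r)\le0$ and $0<t<R$.

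**Step 3: the contradiction.** The first summand of $Q$ contributes the factor $\ell''(t)^2(1-2\tau'(r))^2$ to $\Lambda(Q)$. We bound the contribution of the second by (5). Since $-\partial_xc(z,\cdot)=p\circ\exp_z^{-1}$ near $z'$, and likewise at the other end,

$$|\det c_{xy}(z,z')|=\frac{\ell''(t)\ell'(t)^m}{j(0,t)},\qquad|\det c_{xy}(w',w)|=\frac{\ell''(t)\ell'(t)^m}{j(r-t,r)}.$$

In Lemma 3 every factor involving $\ell$ now cancels, leaving

$$(1-2\tau'(r))^2\,j(0,t)\,j(r-t,r)\Big[(\det U\det W)^{1/(2m)}+|\det K|^{1/m}\Big]^{2m}\le e^{2(1-\delta)\omega(u)}.\tag{9}$$

If $j(0,r)=0$, then (8) shows that $\det U$ and $\det W$ tend to infinity as $\beta\uparrow r$. This contradicts (9).

Otherwise $\beta=r$, and by (8) the left side of (9) equals

$$(1-2\tau'(r))^2\left[\Big(\frac{j(t,r)\,j(0,r-t)}{j(0,r)^2}\Big)^{\frac1{2m}}+\Big(\frac{j(0,t)\,j(r-t,r)}{j(0,r)^2}\Big)^{\frac1{2m}}\right]^{2m}.$$

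By Bishop's theorem, applied from both ends of $\gamma$, the bracket is at least $(\operatorname{sn}(r-t)+\operatorname{sn}t)/\operatorname{sn}r$. By (4), the whole expression is at least $e^{2\omega(u)}$. Since $\omega(u)>0$, this also contradicts (9). The claim is proved.

On $\{d\le D\}$ we have $F=G\ge0$. So $F\ge0$ everywhere and $F>0$ on $\{d>D\}$. Since $g\ge0$, every optimal plan is supported in $\{d\le D\}$.

**Step 4: approximation.** In case (E), take strictly convex bodies $X_\delta\subset X$ of diameter less than $\Delta$ that converge to $X$. Give them densities proportional to $\rho_a^{1-\delta}$ and $\rho_b^{1-\delta}$.

In case (S), multiply distances by $1-\delta$, which preserves the Ricci bound. Take densities proportional to $\rho_a^{(1-\delta)^2}$ and $\rho_b^{(1-\delta)^2}$. They satisfy Assumption 3 with modulus $(1-\delta)\omega$ in the new metric, because $(1-\delta)\omega(s)\le\omega((1-\delta)s)$.

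Steps 1–3 apply to these problems. Their potentials are uniformly Lipschitz, and in case (E) we extend them to $X$ with the same constant. After normalization, the potentials converge uniformly and the optimal plans converge weakly along a sequence $\delta\to0$. The limits satisfy $\bar\varphi+\bar\psi+c\ge g(d)\ge0$, and the limit plan is supported in

$$\{\bar\varphi+\bar\psi+c=0\}\cap\{d\le D\}.$$

Hence this plan is optimal, and $\bar\varphi+\bar\psi+c=G$ by (F1). By (F2) the plan is induced by a map $T_*$.

Any other Monge map has the same cost, so it also induces an optimal plan. It equals $T_*$ a.e. by (F2) and Lemma 4 below, whose proof does not use Theorem 1. ∎

## Appendix C. Proof of sharpness

### C.1 Long moves split mass

**Lemma 4.** *Under Assumptions 1–3, if a map $T$ induces an optimal plan, then $d(x,T(x))\le R$ a.e.*

*Proof.* The set $X_0=\{x:G(x,T(x))=0\}$ has full measure. Let $N=\{x\in X_0:d(x,T(x))>R\}$. Fix $x\in N$, and put $y=T(x)$ and $r=d(x,y)$. There is a unique $t\in[0,R)$ with $\ell'(t)=\ell'(r)$. Take a minimizing geodesic $\gamma$ from $x$ to $y$, and set $y^+=\gamma(t)$ and $u=r-t$.

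For $x'\in X$ put $s=d(x',y^+)$. Since $G(x',y)\ge G(x,y)$,

$$G(x',y^+)-G(x,y^+)\ge\Xi(x'):=\ell(s)-\ell(t)-\ell(d(x',y))+\ell(r)\ge\int_t^s[\ell'(\xi)-\ell'(\xi+u)]\,d\xi .$$

In this integral we read $\ell'$ as zero beyond $\Delta$. The function $\ell'$ is strictly unimodal and $\ell'(t)=\ell'(t+u)$. So the integrand is negative for $\xi<t$ and positive for $t<\xi<\Delta$. As in Step 1, it follows that $\Xi(x')>0$ for $x'\ne x$.

The growth of $\Xi$ near $x$ is at least quadratic. If $t=0$, then $r=\Delta$ and $\Xi(x')\ge\ell(d(x',x))$. If $t>0$, choose $\beta\in(t,r)$. Concavity of $\ell$ near $r$ and the triangle inequality give

$$\ell(d(x',y))-\ell(r)\le\ell'(t)\big(d(x',\gamma(\beta))-\beta\big)$$

for $x'$ near $x$. By (7),

$$\Xi(\exp_xa)\ge\tfrac12\ell''(t)a_1^2+\tfrac12\ell'(t)\langle(H_t-H_\beta)a^\perp,a^\perp\rangle-o(|a|^2),$$

and this form is positive definite by (8). Thus, for some $\eta(x)>0$,

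$$G(x,y^+)=0,\qquad G(x',y^+)\ge\eta(x)\,d(x,x')^2\quad\text{for all }x'.\tag{10}$$

Since $T(x)\ne y^+$, it follows that $y^+\notin T(X_0)$. The set $T(X_0)$ has full measure, so the points $y^+$ form a null set.

The pairs $(x,y^+)$ avoid the cut locus. We can therefore split $N$ into countably many pieces with two properties. On each piece $\eta$ is bounded below, and the pairs $(x,y^+)$ lie in one product of coordinate balls on which $c_{xy}$ is bounded. Adding (10) for two points of a piece gives $d(x,\tilde x)\le C\,d(y^+,\tilde y^+)$. Each piece is then a Lipschitz image of a null set, so $N$ is null. ∎

### C.2 The model marginals

For $0\le\theta\le\theta_0$, the intervals $I_\theta=[\theta,\Delta-S(\theta)]$ shrink from $[0,\Delta]$ to $\{\theta_0\}$. Let $\lambda(s)$ be the length of the one that has $s$ as an endpoint. The set $\{\lambda\le u\}$ is an interval of length $u$, so $\lambda$ preserves Lebesgue measure. Define

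$$\zeta(s)=\omega(0)\mathbf 1_{\{s<\theta_0\}}+\int_s^\Delta\omega'(\lambda(\xi))\,d\xi .$$

The derivative $\omega'$ is nonnegative and nonincreasing. Hence, for $s<s'$,

$$0\le\zeta(s)-\zeta(s')\le\omega(0)+\int_0^{s'-s}\omega'=\omega(s'-s),$$

with equality on the right when $[s,s']=I_\theta$ and $\theta<\theta_0$.

Let $\mu_a$ and $\mu_b$ be the probability measures on $[0,\Delta]$ proportional to $e^{\zeta(s)}h(s)\,ds$ and $e^{\zeta(\Delta-s)}h(s)\,ds$. They are mirror images of each other. The equality case above and (2) give

$$\mu_a[0,\theta]=\mu_b[0,S(\theta)]\qquad(0\le\theta\le\theta_0).$$

**Lemma 5.** *Suppose an optimal plan $P$ from $\mu_a$ to $\mu_b$, for the cost $\ell(|\alpha-\beta|)$, is supported in $\{|\alpha-\beta|\le R\}$. Then its support contains pairs at every distance in $[0,D]$. The slack $G_1$ of any optimal Lipschitz potentials satisfies*

$$G_1(\theta,\Delta-\theta)=g(\Delta-2\theta)\qquad(0\le\theta\le\theta_0).\tag{11}$$

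*In particular, (C) holds.*

*Proof.* Suppose $(\alpha,\beta)$ and $(\alpha',\beta')$ lie in the support, with $\alpha<\alpha'$ and $\beta>\beta'$. Exchanging the targets lowers the cost by

$$\int_\alpha^{\alpha'}\!\!\int_{\beta'}^{\beta}\ell''(|a-b|)\,db\,da .$$

This is positive, because $|a-b|<R$ inside the rectangle. That contradicts cyclical monotonicity, so $P$ is the monotone plan.

Its support thus contains $(\theta,S(\theta))$ and, by symmetry, $(\Delta-S(\theta),\Delta-\theta)$. The distances $S(\theta)-\theta$ fill $[0,D]$, so $D\le R$. For a.e. $\theta\le\theta_0$, the potentials satisfy

$$\varphi_1'(\theta)=-\psi_1'(\Delta-\theta)=\ell'(S(\theta)-\theta).$$

The two sides of (11) therefore have the same derivative a.e. Both vanish at $\theta_0$. This proves (11), and $g\ge0$ follows from $G_1\ge0$. ∎

### C.3 Proof of Theorem 2

We construct a sequence of problems with smooth densities that satisfy Assumption 3.

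In case (E), take the cylinders $[0,(1-\varepsilon)\Delta]\times B^{n-1}(0,\varepsilon\Delta/2)$ with $\varepsilon\to0$. Their diameter is at most $\Delta$. Extend $\zeta$ by constants and mollify it to obtain $\zeta_\varepsilon$. Use densities proportional to $e^{\zeta_\varepsilon(x_1)}$ and $e^{\zeta_\varepsilon(\Delta-x_1)}$. The marginals converge weakly to $\mu_a$ and $\mu_b$ on the axis.

In case (S), take the round sphere with colatitude $\vartheta$. The *model marginals* are proportional to $e^{\zeta(\vartheta)}$ and $e^{\zeta(\pi-\vartheta)}$, and they satisfy Assumption 3. Average their logarithms over rotations against a smooth approximate identity. This preserves the modulus and gives smooth densities that converge to the model marginals in $L^1$.

A plan between $\mu_a$ and $\mu_b$ lifts along a uniformly random meridian to a plan of equal cost between the model marginals. Projection by $\vartheta$ increases neither costs nor distances. So optimal plans for the model marginals project to optimal plans. Also, the one-dimensional potentials lift to optimal potentials. By (F1), the slack of the model marginals equals $G_1$ on each meridian.

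Weak limits of optimal plans for a bounded continuous cost are optimal (Villani, 2009, Theorem 5.20). In both cases we conclude the following.

$(*)$ *If infinitely many problems in the sequence have an optimal plan supported in $\{d\le D'\}$, then so does the one-dimensional problem.*

*Proof of (a).* Suppose (C) fails. By $(*)$ and Lemma 5, all but finitely many problems have no optimal plan supported in $\{d\le R\}$. By Lemma 4, no map induces an optimal plan for them. For a continuous cost and an atomless source, the infimum in (1) equals the Kantorovich minimum (Pratelli, 2007). So these problems have no Monge map.

Both gaps vanish for $f=-\psi$ and any Borel selection $T$ from $\{G=0\}$. If a pair with vanishing gaps had $T_\sharp\rho_a=\rho_b$, the cost of $T$ would be $\mathcal L(T,f)$, which is the Kantorovich minimum. Then $T$ would be a Monge map.

*Proof of (b).* Suppose (C) holds. By Theorem 1 and $(*)$, Lemma 5 applies. A displacement bound $D'<D$ would contradict $(*)$ and the first assertion of Lemma 5.

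Now suppose $G\ge\tilde g(d)$ throughout the class, with $\tilde g$ continuous. Then $G_1(\alpha,\beta)\ge\tilde g(|\alpha-\beta|)$. In case (S) this follows from the model marginals. In case (E) it follows by taking a uniform limit of the potentials of the cylinders. Lemma 5 then gives $\tilde g\le0=g$ on $[0,D]$ and $\tilde g\le g$ on $[D,\Delta]$. ∎

## Appendix D. Proof of the posterior error estimate

Constants in this appendix depend only on $X$, $\ell$ and $\omega$. By Assumption 3, the densities are bounded above and below by such constants. Put

$$\varphi_f(x)=\max_y\,[f(y)-c(x,y)],\qquad G_f(x,y)=\varphi_f(x)-f(y)+c(x,y)\ge0 .$$

The function $\varphi_f$ has Lipschitz constant at most $\max\ell'$. We have $\inf_T\mathcal L(T,f)=\int f\rho_b-\int\varphi_f\rho_a$, and the max-min value is the cost of $T_*$. Hence

$$\mathcal E_1=\int G_f(x,T(x))\rho_a\,dx,\qquad\mathcal E_2=\int G_f(x,T_*(x))\rho_a\,dx .$$

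**Lemma 6.** *For every Borel field $v$ of minimizing vectors,*

$$\int_X|p(v(x))-\nabla\varphi_f(x)|\,dx\le C\Big(\int_XG_f(x,\exp_xv(x))\,dx\Big)^{1/2}.$$

*Proof.* Cover $X$ by finitely many convex coordinate domains, and regard $p(v)$ as a covector. Put $e(x)=G_f(x,\exp_xv(x))$. By (3),

$$\varphi_f(x+a)\ge\varphi_f(x)-e(x)+\langle p(v(x)),a\rangle-C|a|^2 .$$

At a point of differentiability, the same inequality holds with $\nabla\varphi_f(x)$ in place of $p(v(x))$ and $0$ in place of $e(x)$. Taking $a=\pm s\mathbf e_i$ in both inequalities gives

$$s\,|p_i(v(x))-\partial_i\varphi_f(x)|\le\varphi_f(x+s\mathbf e_i)+\varphi_f(x-s\mathbf e_i)-2\varphi_f(x)+e(x)+2Cs^2 .$$

On a segment parallel to $\mathbf e_i$, the integral of the second difference telescopes. It is $O(s^2)$ by the Lipschitz bound. The points for which $x\pm s\mathbf e_i$ leaves the domain have measure $O(s)$, and $|p(v)-\nabla\varphi_f|$ is bounded there. So the integral in the lemma is at most $C(s+s^{-1}\int e)$. We optimize over $s$. ∎

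*Proof of Theorem 3.* Choose Borel fields of minimizing vectors with $T(x)=\exp_xv(x)$ and $T_*(x)=\exp_xv_*(x)$. Then $p(v_*)=\nabla\varphi$ and $|v_*|\le D$ a.e. Lemma 6 gives

$$\|\nabla\varphi-\nabla\varphi_f\|_{L^1}\le C\sqrt{\mathcal E_2},\qquad\|p(v)-p(v_*)\|_{L^1}\le C\sqrt{\mathcal E_1+\mathcal E_2}.\tag{12}$$

Fix $r_1=(D+R)/2$. The function $\ell(|v|)$ is uniformly convex on $\{|v|\le r_1\}$, and its gradient is $p$. Wherever $|v(x)|\le r_1$, we therefore have

$$d(T(x),T_*(x))\le C|v(x)-v_*(x)|\le C|p(v(x))-p(v_*(x))| .$$

By (12), these points contribute at most $C\sqrt{\mathcal E_1+\mathcal E_2}$.

For the other points, put $g_0=\min_{[r_1,\Delta]}g>0$. The functions $\varphi_f-\varphi$ are uniformly Lipschitz and $X$ is connected. By (12) and the Arzelà–Ascoli theorem, there is $\varepsilon_0\in(0,1)$ such that $\mathcal E_2\le\varepsilon_0$ implies $\operatorname{osc}(\varphi_f-\varphi)\le g_0/2$. We may assume $\mathcal E_1+\mathcal E_2\le\varepsilon_0$, since otherwise the theorem follows from $d\le\Delta$.

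Given $y$, choose $x'$ with $G(x',y)=0$. Then Theorem 1 gives

$$G_f(x,y)\ge G_f(x,y)-G_f(x',y)=G(x,y)+(\varphi_f-\varphi)(x)-(\varphi_f-\varphi)(x')\ge g(d(x,y))-g_0/2 .$$

So $G_f(x,T(x))\ge g_0/2$ wherever $|v(x)|>r_1$. This set has $\rho_a$-measure at most $2\mathcal E_1/g_0$. It contributes at most $2\Delta\mathcal E_1/g_0\le C\sqrt{\mathcal E_1}$, which completes the proof. ∎
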